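\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fv}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lb}{\bar{L}}
\newcommand{\Nstr}{N_{\mathrm{str}}}
\newcommand{\cP}{\mathcal{P}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{method}{Method}

\title{The Oracle Complexity of Structured Convex Problems with
Point-Dependent Curvature and Inexactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the structured convex problems of Ito and Fukuda, an oracle called at a
feasible point $y$ returns a convex minorant of the objective whose error on
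the feasible set is at most $\frac{L(y)}{2}\norm{x-y}^2+\delta(y)$. We determine
the dimension-free complexity of this class, up to absolute constants, when the
pair $(L(y),\delta(y))$ lies in a known bounded set $\cP$ and is reported together
with the answer. If every $\delta$ is at most $\eps/4$, the number of calls needed
for accuracy $\eps$ has order
\[
1+\sqrt{\Lb R^2/\eps}+\frac{R^2}{\eps^2}\sup_{(L,\delta)\in\cP}\delta\sqrt{L\Lb},
\]
where $\Lb$ is the supremum of $L$ on $\cP$ and $R$ bounds the prox-distance to a
solution. The lower bound holds for randomized methods, smooth objectives and
affine minorants, on a simplex in a Euclidean space of exponentially large
dimension. It shows that two kinds of answers, one of them exact, can each allow
a solution in $O(T)$ calls while their mixture requires $\Omega(T^{3/2})$ calls.
The upper bound comes from a fast gradient method which revises its earlier
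weights. If the minorants are affine and the oracle inequalities hold on the
whole space, then $\sqrt{L\Lb}$ is replaced by $L$, and mixing costs only a
constant factor.

\medskip\noindent
\textbf{Keywords:} structured convex optimization; inexact oracle; error
accumulation; dual-averaging method; lower complexity bounds
\end{abstract}

\section{Introduction}

\subsection{Background on inexact oracles and structured problems}

Devolder, Glineur and Nesterov \cite{DGN14} introduced oracles which return an
affine minorant of the objective with error at most
$\frac L2\norm{x-y}^2+\delta$. They showed that the fast gradient method (FGM)
accumulates an error of order $k\delta$ in $k$ iterations, and that this is
unavoidable at its rate of convergence. Their intermediate gradient methods
\cite{DGN13} trade speed for robustness. For one fixed pair $(L,\delta)$, the
resulting complexity has order $\sqrt{LR^2/\eps}+L\delta R^2/\eps^2$.

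Ito and Fukuda \cite{IF} treat this oracle, together with composite and saddle
structures, as one class of \emph{structured problems}. In this class the
minorant is any convex function, and the two parameters are arbitrary functions
$L(y)$ and $\delta(y)$ of the test point. For instance, an oracle may evaluate a
fine model at some points, with no error but with large curvature, and a coarse
model at the others, with small curvature but with an error.

The general estimates of \cite{IF} allow such variation, as do those of
Stonyakin et al.\ \cite{Sto21} for inexact models. However, the test point of the
FGM depends on its weight, so the weight has to be chosen before $L(y)$ and
$\delta(y)$ are seen. The explicit rates in \cite{IF} are stated for constant
parameters, and they apply to variable ones through $\sup L$ and $\sup\delta$.
Since the complexity for a fixed pair involves the product $L\delta$, one may hope
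to replace $\sup L\cdot\sup\delta$ by $\sup(L\delta)$.

Two other lines of work involve several pairs $(L,\delta)$. Van Dessel and
Glineur \cite{VG23} optimize a schedule of accuracies chosen by the user. Zoll and
Grimmer \cite{ZG26} study functions for which a whole curve of pairs is valid at
every point. In both, the choice of the pair belongs to the user. We are not aware
of a matching lower and upper bound for the case in which it belongs to the oracle.

\subsection{Our contributions}

Suppose that the pairs lie in a known bounded set $\cP$, and put
\begin{equation}\label{Delta}
\Lb:=\sup_{(L,\delta)\in\cP}L,\qquad
\Delta_a:=\sup_{(L,\delta)\in\cP}\delta\,(L/\Lb)^a\qquad(a=0,\tfrac12,1).
\end{equation}
Then $\Delta_1\le\Delta_{1/2}\le\Delta_0$. The constant-parameter estimates
correspond to $a=0$, and the hope above corresponds to $a=1$. We prove that the
correct exponent is $a=1/2$ (Theorem~\ref{main} and Table~\ref{tab}).

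Our main result is the lower bound. We construct a smooth convex function on a
simplex, with an oracle which is exact at some points and inexact at the others.
The inexact answers disclose nothing new. The exact ones are given only where they
disclose very little. In the resulting example each kind of answer alone has
complexity $\Theta(T)$, whereas the mixture has complexity $\Theta(T^{3/2})$.

For the matching upper bound we add a \emph{rollback} to the dual-averaging FGM.
When an answer has small curvature, the method withdraws weight from earlier
minorants and gives it to the new one. The accumulated error falls from
$O(k\Delta_0)$ to $O(k\Delta_{1/2}+\Delta_0)$, and the leading term
$4\Lb R^2/(k(k+1))$ is unchanged.

Finally, the exponent $a=1$ is attained when the minorants are affine and the
oracle inequalities hold on the whole space. Requiring them only on the feasible
set, as in \cite{DGN14,IF}, therefore changes the complexity by a polynomial
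factor.

\begin{table}[htbp]
\centering
\caption{Orders of dimension-free complexity when $\Delta_0\le\eps/4$. The star
marks our results, for which the lower and upper bounds match. The last column
refers to Corollary~\ref{mix}.}\label{tab}
\medskip
\begin{tabular}{l|c|c}
\hline
setting & term added to $1+\sqrt{\Lb R^2/\eps}$ & example\\
\hline\hline
$\cP$ replaced by $(\Lb,\Delta_0)$ \cite{DGN13,DGN14}
 & $\Lb\Delta_0R^2/\eps^2$ & $T^2$\\
*convex minorants on the feasible set & $\Lb\Delta_{1/2}R^2/\eps^2$ & $T^{3/2}$\\
*affine minorants on the feasible set & $\Lb\Delta_{1/2}R^2/\eps^2$ & $T^{3/2}$\\
*affine minorants on the whole space & $\Lb\Delta_1R^2/\eps^2$ & $T$\\
\hline
\end{tabular}
\end{table}

Section~\ref{setting} defines the problem classes, and Section~\ref{existing}
recalls the existing FGM. Section~\ref{lower} constructs the hard problems.
Section~\ref{upper} develops the two methods and completes the proof of
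Theorem~\ref{main}.

\subsection{Problem setting and assumptions}\label{setting}

Let $E$ be a finite-dimensional real space with norm $\norm{\cdot}$ and dual norm
$\norm{\cdot}_*$, and let $Q\subset E$ be nonempty, closed and convex. We minimize
over $Q$ a lower semicontinuous convex function $f$, which is finite on $Q$ and has
a minimizer $x^*\in Q$. The \emph{prox-function} $d$ is continuously differentiable
and $\sigma$-strongly convex on $Q$, with $\min_Qd=0$ and $d(x^*)\le\sigma R^2$.

Fix a nonempty bounded set $\cP\subset(0,\infty)\times[0,\infty)$. An \emph{oracle}
assigns to every $y\in Q$ a lower semicontinuous convex function $l_f(y;\cdot)$ and
a pair $(L(y),\delta(y))\in\cP$ such that
\begin{equation}\label{model}
l_f(y;x)\le f(x)\le l_f(y;x)+\frac{L(y)}2\norm{x-y}^2+\delta(y),
\qquad\forall x\in Q.
\end{equation}
A call at $y$ returns both the function and the pair. We distinguish three classes.
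\begin{itemize}
\item \emph{Structured problems}, as in \cite{IF}: there is no further assumption.
\item \emph{Affine oracles on $Q$}, as in \cite[Example 1.1(iii)]{IF}: every
$l_f(y;\cdot)$ is affine.
\item \emph{Affine oracles on $E$}: every $l_f(y;\cdot)$ is affine, $f$ is finite
on $E$, and (\ref{model}) holds for all $x\in E$.
\end{itemize}

A method knows $E,\norm{\cdot},Q,d,\sigma,\cP,R$ and $\eps$. It may be randomized
and may perform any computation. Its test points and its output $\hat x$ lie in
$Q$. For each class, consider the least $N$ such that some method with at most $N$
calls achieves $\mathbb{E}f(\hat x)-f(x^*)\le\eps$ on every problem of the class,
in every dimension. We denote these numbers by $\Nstr$, $N_Q$ and $N_E$,
respectively. Clearly $N_E\le N_Q\le\Nstr$.

\begin{theorem}\label{main}
Let $R,\eps>0$, assume that $\Delta_0\le\eps/4$, and put
\[
T_a:=1+\sqrt{\frac{\Lb R^2}{\eps}}+\frac{\Lb\Delta_aR^2}{\eps^2}.
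\]
There are absolute constants $c,C>0$ such that
\[
cT_{1/2}\le1+N_Q\le1+\Nstr\le CT_{1/2},\qquad cT_1\le1+N_E\le CT_1.
\]
The upper bounds are attained by deterministic methods. The lower bounds hold
already for Euclidean $E$, a simplex $Q$, a quadratic $d$, and objectives whose
gradient is $\Lb$-Lipschitz on $E$.
\end{theorem}

\section{The existing fast gradient method}\label{existing}

We number the iterations from $1$, which shifts the indices of \cite{IF} by one.
Throughout the paper,
\[
\lambda_k:=\frac k2,\qquad S_k:=\sum_{i=1}^k\lambda_i=\frac{k(k+1)}4 .
\]
For a test point $x_k$ we abbreviate $l_k:=l_f(x_k;\cdot)$, $L_k:=L(x_k)$ and
$\delta_k:=\delta(x_k)$.

The dual-averaging FGM \cite[Method 3.2]{IF} generalizes a method of Tseng
\cite{Tseng10}. It starts from $\psi_0:=(\Lb/\sigma)d$ and
$\hat x_0:=z_0:=\argmin_Q\psi_0$, and sets
\begin{equation}\label{fgm}
\begin{aligned}
x_k&:=\frac{S_{k-1}\hat x_{k-1}+\lambda_kz_{k-1}}{S_k},&\qquad
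\psi_k&:=\psi_{k-1}+\lambda_kl_k,\\
z_k&:=\argmin_Q\psi_k,&
\hat x_k&:=\frac{S_{k-1}\hat x_{k-1}+\lambda_kz_k}{S_k}.
\end{aligned}
\end{equation}
By \cite[Corollaries 5.2 and 5.3]{IF},
\begin{equation}\label{old}
f(\hat x_k)-f(x^*)\le\frac{\Lb R^2+\sum_{i=1}^kS_i\delta_i}{S_k}
\le\frac{4\Lb R^2}{k(k+1)}+\frac{k+2}3\,\Delta_0 .
\end{equation}
Our question is how far the last term can be reduced when large errors occur only
together with small curvature.

\section{Construction of hard problems}\label{lower}

The objective below is a smoothed maximum of affine functions with staggered
offsets, a device which goes back to \cite{NY83,GN15}. Hiding random directions
behind a threshold is also standard; see, e.g., \cite{WS16}. The additional
ingredients are a feasible set on which the steep affine pieces are dominated, up
to a small error, by a few pieces of small slope, and a rule for switching between
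the two descriptions.

\subsection{The feasible set and the objective}

Fix integers $n,B\ge1$ and a number $0<\gamma\le1/4$, and put
\[
m:=nB,\qquad\theta:=\frac\gamma n,\qquad\mu:=\frac\theta2,\qquad
\eta:=\frac\theta4,\qquad M:=\Big\lceil\frac{4m}\eta\Big\rceil .
\]
Let $\Omega:=\{1,\dots,M\}^m$ and $E:=\mathbb{R}^\Omega$, and let $Q$ be the
simplex of probability vectors on $\Omega$. For a word $\nu$ of length
$|\nu|\le m$, let $x[\nu]$ be the sum of the coordinates of $x$ whose index begins
with $\nu$. Define
\[
\norm{x}^2:=\frac1{2m}\Big(\sum_{j=1}^m\sum_{|\nu|=j}x[\nu]^2
+n\sum_{b=1}^B\sum_{|\nu|=bn}x[\nu]^2\Big).
\]
This is a Euclidean norm, because the words of length $m$ give the coordinates of
$x$. For $x\in Q$, the numbers $x[\nu]$ with $|\nu|=j$ form a probability vector.
Hence $\norm{x-y}^2\le2$ for $x,y\in Q$. We take for $d$ half the squared distance
to the barycenter of $Q$. Then $\sigma=1$ and $d\le1$ on $Q$, so $R=1$ is admissible.

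The objective depends on a hidden word $\omega\in\Omega$. Let $v_0:\equiv1$ and
$v_j(x):=x[\omega_1\cdots\omega_j]$. Then
\begin{equation}\label{order}
1=v_0(x)\ge v_1(x)\ge\dots\ge v_m(x)\ge0,\qquad\forall x\in Q.
\end{equation}
Divide $\{1,\dots,m\}$ into $B$ consecutive blocks of length $n$. For $j=bn+i$ with
$0\le b<B$ and $1\le i\le n$, define
\[
a_j(x):=v_{bn}(x)-2v_j(x)+(n-i)\theta .
\]
The last functions of the blocks are denoted by
\[
h_b:=a_{bn}=v_{(b-1)n}-2v_{bn},\qquad b=1,\dots,B.
\]
The objective is
\begin{equation}\label{obj}
f(x):=\max\Big\{\sum_{j=1}^mq_ja_j(x)+\frac\mu2\Big(1-\sum_{j=1}^mq_j^2\Big)
\;:\;q\ge0,\ \sum_{j=1}^mq_j=1\Big\}.
\end{equation}

\begin{lemma}\label{props}
The following assertions hold.
\begin{itemize}
\item[(a)] $f$ is convex, and its gradient is Lipschitz on $E$ with constant
$32Bn^2/\gamma$.
\item[(b)] Every $h_b$ is Lipschitz on $E$ with constant $\sqrt{10B}$.
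\item[(c)] $\max_bh_b\le f\le\max_bh_b+\gamma$ on $Q$. If $n=1$, this holds on $E$.
\item[(d)] If $x\in Q$ and $v_m(x)\le\eta$, then $f(x)-f(x^*)\ge11/16$.
\end{itemize}
\end{lemma}

\begin{proof}
For $x,y\in E$ put $t_j:=v_j(x)-v_j(y)$. Then $t_0=0$ and
\begin{equation}\label{tj}
\sum_{j=1}^mt_j^2+n\sum_{b=1}^Bt_{bn}^2\le2m\norm{x-y}^2 .
\end{equation}

(a) As a function of $(a_1,\dots,a_m)\in\mathbb{R}^m$, the maximum in (\ref{obj}) is
convex and differentiable. Its gradient is the unique maximizer $q$, and it is
$(1/\mu)$-Lipschitz in the standard Euclidean norm \cite[Theorem 1]{Nes05}. By
(\ref{tj}),
\[
\sum_{j=1}^m(a_j(x)-a_j(y))^2\le2n\sum_{b=0}^{B-1}t_{bn}^2+8\sum_{j=1}^mt_j^2
\le16m\norm{x-y}^2 .
\]
Thus $\nabla f$ is Lipschitz with constant $16m/\mu=32Bn^2/\gamma$.

(b) The Cauchy--Schwarz inequality and (\ref{tj}) give
\[
(h_b(x)-h_b(y))^2\le5(t_{(b-1)n}^2+t_{bn}^2)\le10B\norm{x-y}^2 .
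\]

(c) We have $\max_ja_j\le f\le\max_ja_j+\mu/2$ on $E$. On $Q$, (\ref{order}) gives
$a_{bn+i}\le h_{b+1}+(n-1)\theta$. When $n=1$, this is an identity on $E$. Finally,
$(n-1)\theta+\mu/2\le\gamma$.

(d) At the vertex of $Q$ indexed by $\omega$, all $v_j$ equal $1$ and all $h_b$ equal
$-1$. Hence $f(x^*)\le-1+\gamma$. On the other hand,
$f(x)\ge h_B(x)\ge-v_m(x)\ge-\eta$ by (\ref{order}). It remains to note that
$\gamma+\eta\le5/16$.
\end{proof}

\subsection{The oracle}

Given $y\in Q$, let $r$ be the least $j\ge1$ with $v_j(y)\le\eta$, and let $r:=m$ if
there is no such $j$. Write $r=bn+i$ with $0\le b<B$ and $1\le i\le n$. The oracle
has two kinds of answers.
\begin{itemize}
\item \textbf{Exact answer.} If $v_{bn}(y)>2\gamma$, it returns
$l_f(y;x):=f(y)+\fv{\nabla f(y)}{x-y}$.
\item \textbf{Coarse answer.} If $v_{bn}(y)\le2\gamma$, then $b\ge1$, because $v_0=1$.
It returns $l_f(y;\cdot):=h_s$, where $s$ is the least index maximizing $h_s(y)$
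over $\{1,\dots,b\}$.
\end{itemize}
If $B=1$, all answers are exact.

\begin{lemma}\label{oracle}
The following assertions hold.
\begin{itemize}
\item[(a)] An exact answer satisfies (\ref{model}) on $E$ with the pair
$(32Bn^2/\gamma,\,0)$.
\item[(b)] A coarse answer satisfies (\ref{model}) on $Q$ with the pair
$(20B/\gamma,\,6\gamma)$. If $n=1$, it does so on $E$.
\item[(c)] If $v_k(y)\le\eta$, then the answer at $y$ and its kind are determined
by $y$ and $\omega_1,\dots,\omega_k$.
\end{itemize}
\end{lemma}

\begin{proof}
Assertion (a) follows from Lemma~\ref{props}(a).

(b) By (\ref{order}), $h_s(y)\ge h_b(y)\ge-v_{bn}(y)\ge-2\gamma$, whereas
$h_{b'}(y)\le v_{bn}(y)\le2\gamma$ for $b'>b$. Together with the choice of $s$, this
gives $h_{b'}(y)\le h_s(y)+4\gamma$ for every $b'$. Lemma~\ref{props}(b) and (c) now
yield
\[
0\le f(x)-h_s(x)\le5\gamma+2\sqrt{10B}\,\norm{x-y}
\le6\gamma+\frac{10B}\gamma\norm{x-y}^2
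\]
for $x\in Q$, and for $x\in E$ if $n=1$.

(c) We have $r\le k$. The index $r$, the kind of the answer, and the coarse answer
are all computed from $v_0,\dots,v_r$. It remains to consider an exact answer with
$r<m$. Then $v_r(y)\le\eta$, so
\[
a_r(y)\ge v_{bn}(y)-2\eta+(n-i)\theta\ge\gamma .
\]
If $j>r$ is in the same block as $r$, then
\[
a_j(y)\le v_{bn}(y)+(n-i-1)\theta\le a_r(y)+2\eta-\theta=a_r(y)-\mu .
\]
If $j=b'n+i'$ is in a later block, then $b'n\ge r$ and $v_{b'n}(y)\le\eta$. Hence
\[
a_j(y)\le\eta+(n-1)\theta\le\gamma-\mu\le a_r(y)-\mu .
\]
Let $q$ be the maximizer in (\ref{obj}) at $y$. If $q_j>0$, optimality gives
$a_j(y)-\mu q_j\ge a_r(y)-\mu q_r$, and thus $a_j(y)>a_r(y)-\mu$. Therefore $q_j=0$
for all $j>r$. Consequently $q$, $f(y)$ and $\nabla f(y)=\sum_jq_j\nabla a_j$ can be
computed from $a_1,\dots,a_r$ alone.
\end{proof}

\subsection{Lower complexity bounds}

\begin{theorem}\label{lb}
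Let $R=1$ and $\eps=1/2$. Suppose that $\cP$ contains a pair $(L',\delta')$ with
$L'\ge32Bn^2/\gamma$. If $B\ge2$, suppose that it also contains a pair
$(L'',\delta'')$ with $L''\ge20B/\gamma$ and $\delta''\ge6\gamma$. Then $N_Q\ge nB$.
If $n=1$ or $B=1$, then also $N_E\ge nB$.
\end{theorem}

\begin{proof}
Report $(L',\delta')$ with the exact answers and $(L'',\delta'')$ with the coarse
ones. By Lemma~\ref{oracle}, every $\omega$ gives an affine oracle on $Q$, and an
affine oracle on $E$ if $n=1$ or $B=1$.

Choose $\omega$ uniformly at random. Consider a method with at most $m-1$ calls,
and fix its internal randomness. By adding unused calls, we may assume that its
test points are $y_1,\dots,y_{m-1}$. Let $y_m$ be its output. Let $G_k$ be the event
that $v_j(y_j)\le\eta$ for all $1\le j\le k$.

By Lemma~\ref{oracle}(c) and induction on $k$, the event $G_{k-1}$ is determined by
$\omega_1,\dots,\omega_{k-1}$, and on this event so is $y_k$. Given these letters, at
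most $1/\eta$ of the $M$ equally likely values of $\omega_k$ satisfy
$y_k[\omega_1\cdots\omega_k]>\eta$, because $y_k\in Q$. Thus
$\Pr(G_{k-1}\setminus G_k)\le1/(\eta M)$, and $\Pr(G_m)\ge3/4$.

By Lemma~\ref{props}(d), the mean error is at least
$\frac34\cdot\frac{11}{16}>\frac12$. This bound survives averaging over the internal
randomness. Hence the expected error exceeds $1/2$ for some fixed $\omega$.
\end{proof}

\begin{corollary}\label{lbcor}
The lower bounds of Theorem~\ref{main} hold.
\end{corollary}

\begin{proof}
Divide $f$ and its minorants by $2\eps$, the norm by $R$, and $d$ by $R^2$. This
replaces $(L,\delta)$ by $(LR^2/(2\eps),\delta/(2\eps))$ and changes neither $T_a$
nor the complexities. So let $R=1$, $\eps=1/2$ and $\Delta_0\le1/8$.

First choose $(L',\delta')\in\cP$ with $L'\ge\Lb/2$, and take $B=1$, $\gamma=1/4$ and
$n=\lfloor\sqrt{L'/128}\rfloor$. We have $N_E\ge n$, by Theorem~\ref{lb} if $n\ge1$
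and trivially otherwise. Hence
\begin{equation}\label{smoothlb}
1+N_Q\ge1+N_E\ge\sqrt{\Lb}/16 .
\end{equation}

Next, fix $(L,\delta)\in\cP$ with $\delta>0$. Put $\gamma:=\delta/6$ and
$B:=\lfloor L\delta/192\rfloor$, so that $32B/\gamma\le L$. Taking $n=1$ and using
$(L,\delta)$ for both pairs gives $N_E\ge B$. Hence $1+N_E\ge L\delta/192$.

If $B\ge1$, choose $(L',\delta')\in\cP$ with $L'\ge\max\{L,\Lb/2\}$. Take
$(L'',\delta''):=(L,\delta)$ and $n:=\lfloor\sqrt{L'/L}\rfloor\ge1$. Theorem~\ref{lb}
gives
\[
N_Q\ge nB\ge\frac14\sqrt{\frac{L'}L}\,\frac{L\delta}{192}
\ge\frac{\delta\sqrt{L\Lb}}{1100}.
\]
If $B=0$, then
$\delta\sqrt{L\Lb}\le\sqrt{192\,\delta\Lb}\le5\sqrt{\Lb}\le80(1+N_Q)$ by
(\ref{smoothlb}).

Taking suprema over $(L,\delta)$, we obtain $1+N_E\ge\Lb\Delta_1/192$ and
$1+N_Q\ge\Lb\Delta_{1/2}/1100$. Together with (\ref{smoothlb}), this proves the claim.
\end{proof}

The construction also limits directly any improvement of (\ref{old}).

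\begin{corollary}\label{accum}
Let $\varphi:(0,1]\to[0,\infty)$ satisfy $\varphi(t)/\sqrt t\to0$ as $t\to0$. For
every $C>0$ there are a two-element set $\cP$ and an integer $k\ge1$ with the
following property. For each method with $k$ calls, some problem with $R=1$ and an
affine oracle on $Q$ has
\[
\mathbb{E}f(\hat x)-f(x^*)>
C\Big(\frac{\Lb R^2}{k^2}+k\max_{(L,\delta)\in\cP}\delta\,\varphi(L/\Lb)+\Delta_0\Big).
\]
\end{corollary}

\begin{proof}
Take $\cP=\{(32Bn^2/\gamma,0),(32B/\gamma,6\gamma)\}$ with $n\ge2$, and $k=nB-1$. The
expression in parentheses is at most
$128/(\gamma B)+6\gamma Bn\,\varphi(n^{-2})+6\gamma$. Choosing first $\gamma$ small,
then $B$ large, and then $n$ large makes it less than $1/(2C)$. Now apply
Theorem~\ref{lb}.
\end{proof}

\section{Gradient-based methods attaining the lower bounds}\label{upper}

We return to arbitrary $E$, $Q$ and $d$. For $\beta>0$, an \emph{auxiliary function
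with scale $\beta$} is a function $\psi=\chi+\beta d$ on $Q$, where $\chi$ is finite,
convex and lower semicontinuous. By strong convexity it has a unique minimizer
$z\in Q$, and
\begin{equation}\label{growth}
\psi(x)\ge\psi(z)+\frac{\sigma\beta}2\norm{x-z}^2,\qquad\forall x\in Q.
\end{equation}
Following \cite{Nes05,IF}, we design updates which maintain the relation
\[
(R_k)\qquad S_kf(\hat x_k)\le\min_Q\psi_k-\min_Q\psi_0+C_k
\quad\text{and}\quad\psi_k\le\psi_0+S_kf\ \text{ on }Q.
\]
We allow any initial auxiliary function $\psi_0$, so that runs can be concatenated.

\subsection{The rollback update for structured problems}

Let $\psi_0$ have scale $\beta=\Lb/\sigma$, and put $\hat x_0:=z_0:=\argmin_Q\psi_0$.
Iteration $k\ge1$ produces a probability vector $p^k$ on $\{0,\dots,k-1\}$ and a
weight $\alpha_k\ge\lambda_k$, as follows.
\begin{enumerate}
\item Call the oracle at $x_k:=(S_{k-1}\hat x_{k-1}+\lambda_kz_{k-1})/S_k$. Put
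\[
\rho_k:=\sqrt{\Lb/L_k},\qquad\Lambda_k:=\lambda_k(\rho_k-1)/2\ \ge0 .
\]
\item Start with the probability vector $p$ concentrated at $k-1$. For
$j=k-1,k-2,\dots,1$, in this order, remove the fraction
$\Lambda_k/(\alpha_j+\Lambda_k)$ of the current mass $p_j$, and distribute it over
$\{0,\dots,j-1\}$ according to $p^j$. Denote the final vector by $p^k$.
\item Put $\alpha_k:=\lambda_k+\Lambda_k(1-p^k_0)$ and
\[
\psi_k:=\sum_{i<k}p_i^k\psi_i+\alpha_kl_k,\qquad z_k:=\argmin_Q\psi_k,\qquad
\hat x_k:=\frac1{S_k}\Big(\sum_{i<k}p^k_iS_i\hat x_i+\alpha_kz_k\Big).
\]
\end{enumerate}
Every $\psi_k$ has scale $\beta$. If $L_k=\Lb$, then $\Lambda_k=0$ and the iteration
is (\ref{fgm}).

Correcting an accelerated step after the answer has been seen is also the idea
behind the momentum damping of Carmon et al.\ \cite{CHJJS22}, which shortens the
step. Here the step is lengthened, and it starts from a mixture of earlier states.
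The next lemma says that $x_k$ is still a suitable test point for this longer step.

\begin{lemma}\label{roll}
For $k\ge1$, write $p=p^k$. Then $S_k=\sum_{i<k}p_iS_i+\alpha_k$, the points $x_k$
and $\hat x_k$ lie in $Q$, and
\begin{equation}\label{mismatch}
S_kL_k\norm{\hat x_k-x_k}^2\le\Lb\sum_{i<k}p_i\norm{z_k-z_i}^2 .
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $k$. Let $e_j$ be the mass removed from $j$ in step 2. The mass
left at $j$ is not changed afterwards, so $e_j\alpha_j=\Lambda_kp_j$. By the
induction hypothesis and the definition of $\hat x_j$, redistributing $e_j$
subtracts $e_j\alpha_j$ from $\sum_ip_iS_i$ and subtracts $e_j\alpha_jz_j$ from
$\sum_ip_iS_i\hat x_i$. Hence the final vector satisfies
\[
S_{k-1}=\sum_{i<k}p_iS_i+\Lambda_k(1-p_0),\qquad
S_{k-1}\hat x_{k-1}=\sum_{i<k}p_iS_i\hat x_i+\Lambda_k\sum_{j=1}^{k-1}p_jz_j .
\]
The first identity gives the formula for $S_k$. Thus $x_k$ and $\hat x_k$ are convex
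combinations of points of $Q$. The second identity gives
\begin{equation}\label{diff}
S_k(\hat x_k-x_k)=\lambda_k(z_k-z_{k-1})+\Lambda_k\sum_{j=1}^{k-1}p_j(z_k-z_j).
\end{equation}
For $k\ge2$ we have $\alpha_{k-1}\ge\lambda_{k-1}\ge\lambda_k/2$, and so
\[
\frac1{p_{k-1}}=1+\frac{\Lambda_k}{\alpha_{k-1}}
\le\Big(1+\frac{\Lambda_k}{\lambda_k}\Big)^2 .
\]
The same upper bound on $1/p_{k-1}$ holds for $k=1$, when $p_0=1$.

Put $V:=(\sum_ip_i\norm{z_k-z_i}^2)^{1/2}$. The first term on the right of
(\ref{diff}) has norm at most $\lambda_kV/\sqrt{p_{k-1}}\le(\lambda_k+\Lambda_k)V$.
The second has norm at most $\Lambda_kV$, by the Cauchy--Schwarz inequality.
Therefore $S_k\norm{\hat x_k-x_k}\le\lambda_k\rho_kV$. Since $L_k\rho_k^2=\Lb$ and
$\lambda_k^2\le S_k$, we obtain (\ref{mismatch}).
\end{proof}

\begin{theorem}\label{rollthm}
The rollback update satisfies $(R_k)$ for all $k\ge0$, with
\[
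C_k:=S_k\big(\Delta_0+(k-1)\Delta_{1/2}\big).
\]
\end{theorem}

\begin{proof}
The case $k=0$ is trivial, since $S_0=0$. Assume $(R_i)$ for all $i<k$, and write
$p=p^k$. The inequality $\psi_k\le\psi_0+S_kf$ follows from $l_k\le f$ and the
formula for $S_k$ in Lemma~\ref{roll}. Next,
\begin{align*}
\min_Q\psi_k-\min_Q\psi_0
&\ge\sum_{i<k}p_i\Big(S_if(\hat x_i)-C_i+\frac{\Lb}2\norm{z_k-z_i}^2\Big)
 +\alpha_kl_k(z_k)\\
&\ge S_k\Big(l_k(\hat x_k)+\frac{L_k}2\norm{\hat x_k-x_k}^2\Big)-\sum_{i<k}p_iC_i\\
&\ge S_kf(\hat x_k)-S_k\delta_k-\sum_{i<k}p_iC_i .
\end{align*}
The first line uses (\ref{growth}) and $(R_i)$. The second uses $f\ge l_k$, the
convexity of $l_k$ and (\ref{mismatch}). The third uses (\ref{model}).

It remains to prove that $S_k\delta_k+\sum_ip_iC_i\le C_k$. Put
$W:=\sum_ip_iS_i=S_k-\alpha_k$. We have
\[
W\le(1-p_0)S_{k-1}=(1-p_0)\frac{(k-1)\lambda_k}2,\qquad
\alpha_k\ge(1-p_0)\frac{\lambda_k\rho_k}2,\qquad
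\delta_k\le\rho_k\Delta_{1/2}.
\]
These imply $W\delta_k\le(k-1)\alpha_k\Delta_{1/2}$. Hence
\[
S_k\delta_k=\alpha_k\delta_k+W\delta_k\le\alpha_k\big(\Delta_0+(k-1)\Delta_{1/2}\big).
\]
Adding $\sum_ip_iC_i\le W(\Delta_0+(k-1)\Delta_{1/2})$ completes the proof.
\end{proof}

\subsection{The predictive update for affine oracles on the whole space}

Suppose now that the oracle is affine on $E$, and let $g_k$ be the slope of $l_k$.
For any two test points, $l_k(x)\le l_i(x)+\frac{L_i}2\norm{x-x_i}^2+\delta_i$ on
$E$. Minimizing the difference of the two sides over $x\in E$ gives
\begin{equation}\label{coco}
l_k(x_i)-l_i(x_i)\le\delta_i-\frac1{2L_i}\norm{g_k-g_i}_*^2 .
\end{equation}
This is the familiar inexact cocoercivity inequality; compare
\cite[Lemma 2.4]{ZG26}. Drori \cite{Drori} showed that it can fail on a convex
subset, even with exact gradients.

Inequality (\ref{coco}) involves only the pair of the \emph{earlier} call. We
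exploit this by predicting the next gradient, as in the optimistic view of
acceleration \cite{WA18,JRGS20}. Each earlier point releases its weight at a rate
proportional to its own curvature.

Let $\psi_0$ have scale $\beta=2\Lb/\sigma$. Call the oracle at
$x_0:=\argmin_Q\psi_0$, and put $\psi_1:=\psi_0+\lambda_1l_0$. Call it again at
$\hat x_1:=x_1:=\argmin_Q\psi_1$, and put $w_1:=\lambda_1$. Iteration $k\ge2$ starts
with nonnegative weights $w_1,\dots,w_{k-1}$ of sum $S_{k-1}$.
\begin{enumerate}
\item Put
\[
\tilde g_k:=\frac1{S_{k-1}}\sum_{i=1}^{k-1}w_ig_i,\qquad
u_k:=\argmin_{x\in Q}\{\psi_{k-1}(x)+\lambda_k\fv{\tilde g_k}{x}\}.
\]
\item With $\phi_i:=w_iL_i/\Lb$, put
\[
w_k:=\lambda_k+\sum_{i=1}^{k-1}\phi_i,\qquad
x_k:=\frac1{w_k}\Big(\lambda_ku_k+\sum_{i=1}^{k-1}\phi_ix_i\Big).
\]
Then replace $w_i$ by $w_i-\phi_i$ for $1\le i<k$.
\item Call the oracle at $x_k$. Put $\psi_k:=\psi_{k-1}+\lambda_kl_k$ and
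$\hat x_k:=S_k^{-1}\sum_{i=1}^kw_ix_i$.
\end{enumerate}
The new weights are nonnegative and have sum $S_k$, and all points lie in $Q$.

\begin{theorem}\label{predthm}
For an affine oracle on $E$, the predictive update satisfies $(R_k)$ for all
$k\ge1$, with $C_k:=S_k(2\Delta_0+(k-1)\Delta_1)$.
\end{theorem}

\begin{proof}
The inequality $\psi_k\le\psi_0+S_kf$ is immediate. Let
$A_k:=\sum_{i=1}^kw_il_i(x_i)$, with the weights at the end of iteration $k$. By
(\ref{growth}) and (\ref{model}),
\begin{equation}\label{start}
\min_Q\psi_1-\min_Q\psi_0\ge\lambda_1l_0(x_1)+\Lb\norm{x_1-x_0}^2
\ge\lambda_1(f(x_1)-\Delta_0)\ge A_1-\lambda_1\Delta_0 .
\end{equation}
Let $k\ge2$. Since $l_k$ is affine, (\ref{coco}) and the convexity of
$\norm{\cdot}_*^2$ give
\begin{align*}
A_k-A_{k-1}&=\lambda_kl_k(u_k)+\sum_{i=1}^{k-1}\phi_i\big(l_k(x_i)-l_i(x_i)\big)\\
&\le\lambda_kl_k(u_k)+S_{k-1}\Delta_1-\frac{S_{k-1}}{2\Lb}\norm{g_k-\tilde g_k}_*^2 .
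\end{align*}
Applying (\ref{growth}) to the function minimized by $u_k$, we obtain for $x\in Q$
\begin{align*}
\psi_k(x)&\ge\psi_{k-1}(u_k)+\Lb\norm{x-u_k}^2+\lambda_kl_k(u_k)
 +\lambda_k\fv{g_k-\tilde g_k}{x-u_k}\\
&\ge\min_Q\psi_{k-1}+\lambda_kl_k(u_k)-\frac{\lambda_k^2}{4\Lb}\norm{g_k-\tilde g_k}_*^2 .
\end{align*}
Because $\lambda_k^2\le2S_{k-1}$ for $k\ge2$, it follows that
\[
A_k-A_{k-1}\le\min_Q\psi_k-\min_Q\psi_{k-1}+S_{k-1}\Delta_1 .
\]
Summing these inequalities and using (\ref{start}), we get for every $k\ge1$
\[
A_k\le\min_Q\psi_k-\min_Q\psi_0+S_k\big(\Delta_0+(k-1)\Delta_1\big).
\]
Finally, $S_kf(\hat x_k)\le\sum_iw_if(x_i)\le A_k+S_k\Delta_0$.
\end{proof}

\subsection{The general method and its convergence analysis}

We limit the accumulation of errors by restarting the momentum while keeping the
auxiliary function. This plays the role of the intermediate weights in \cite{DGN13}.

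\begin{method}\label{meth}
Choose integers $J,K\ge1$ and one of the following variants:
\begin{itemize}
\item[(a)] the rollback update, with $\beta=\Lb/\sigma$;
\item[(b)] the predictive update, with $\beta=2\Lb/\sigma$, if the oracle is affine
on $E$.
\end{itemize}
Perform $J$ rounds of $K$ iterations. The first round starts from $\psi_0:=\beta d$.
Each later round takes as its $\psi_0$ the function $\psi_K$ of the preceding round.
Output the average $\hat x$ of the $J$ points $\hat x_K$.
\end{method}

\begin{corollary}\label{rates}
Method~\ref{meth}(a) makes $JK$ calls and satisfies
\[
f(\hat x)-f(x^*)\le\frac{4\Lb R^2}{JK(K+1)}+(K-1)\Delta_{1/2}+\Delta_0 .
\]
Method~\ref{meth}(b) makes $J(K+1)$ calls and satisfies
\[
f(\hat x)-f(x^*)\le\frac{8\Lb R^2}{JK(K+1)}+(K-1)\Delta_1+2\Delta_0 .
\]
\end{corollary}

\begin{proof}
Let $\psi$ be the last auxiliary function. Add the relations $(R_K)$ of all rounds.
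The minima telescope and $\min_Q\beta d=0$, so convexity gives
\[
JS_Kf(\hat x)\le\min_Q\psi+JC_K\le\beta d(x^*)+JS_Kf(x^*)+JC_K .
\]
Divide by $JS_K$, and use Theorem~\ref{rollthm} or Theorem~\ref{predthm}.
\end{proof}

With $J=1$, variant (a) holds at every iteration and uses only $\Lb$ and the
reported values $L_k$, besides the minorants and the prox-function. It replaces the
last term of (\ref{old}) by $(k-1)\Delta_{1/2}+\Delta_0$. By Corollary~\ref{accum},
the factor $\sqrt{L/\Lb}$ in $\Delta_{1/2}$ cannot be replaced by one of smaller
order.

\begin{proof}[Proof of Theorem~\ref{main}]
The lower bounds are Corollary~\ref{lbcor}. For the upper bounds, let $a=1/2$ in
variant (a) and $a=1$ in variant (b). Put
\[
H:=\frac{32\Lb R^2}\eps,\qquad
K:=\min\Big\{\lceil\sqrt H\,\rceil,\ 1+\Big\lfloor\frac\eps{4\Delta_a}\Big\rfloor\Big\},
\qquad J:=\Big\lceil\frac H{K^2}\Big\rceil,
\]
where the second entry of the minimum is omitted if $\Delta_a=0$.
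Corollary~\ref{rates} bounds the error by $\eps/4+\eps/4+\eps/2$. The number of calls
is at most
\[
2JK\le2\Big(K+\frac HK\Big)\le2\Big(1+2\sqrt H+\frac{4H\Delta_a}\eps\Big)=O(T_a).
\qedhere
\]
\end{proof}

\subsection{A particular case: mixing exact and inexact answers}

\begin{corollary}\label{mix}
The following assertions hold as $T\to\infty$, with absolute constants.
\begin{itemize}
\item[(a)] Let $\cP=\{(T^2\eps/R^2,\,0),\ (T\eps/R^2,\,\eps/4)\}$. For either pair
alone, all three complexities are $\Theta(T)$. For $\cP$, both $N_Q$ and $\Nstr$ are
$\Theta(T^{3/2})$, while $N_E=\Theta(T)$.
\item[(b)] Suppose that $\Delta_0\le\eps/4$ and that each pair of $\cP$ alone has
$\Nstr\le T$. Then $\cP$ has $\Nstr=O(T^{3/2})$ and $N_E=O(T)$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) We have $\Lb R^2/\eps=T^2$, $\Delta_{1/2}=\eps/(4\sqrt T)$ and
$\Delta_1=\eps/(4T)$. Apply Theorem~\ref{main} to $\cP$ and to its two singletons.

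(b) By Theorem~\ref{main}, every pair satisfies $LR^2/\eps=O(T^2)$ and
$L\delta R^2/\eps^2=O(T)$. Thus $T_1=O(T)$. Moreover,
\[
\frac{\delta\sqrt{L\Lb}\,R^2}{\eps^2}
=\sqrt{\frac{\Lb R^2}\eps}\,\sqrt{\frac{L\delta R^2}{\eps^2}}\,\sqrt{\frac\delta\eps}
=O(T^{3/2}),
\]
so $T_{1/2}=O(T^{3/2})$. Apply Theorem~\ref{main} once more.
\end{proof}

\section{Concluding remarks}

When $\Delta_0\le\eps/4$, structured problems with pairs in $\cP$ have the same order
of dimension-free complexity as those with the single pair $(\Lb,\Delta_{1/2})$.
Restricting the minorants to be affine does not change this order. Requiring in
addition that (\ref{model}) hold on the whole space changes the equivalent pair to
$(\Lb,\Delta_1)$.

The following questions are not settled here.
\begin{itemize}
\item Our simplex has dimension exponential in the number of calls, and the proof
relies on the inequalities (\ref{order}). We do not know the complexity of affine
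oracles on a Euclidean ball or on a box.
\item The rollback update solves one subproblem per call, but it stores all earlier
states of a round, and its $k$-th backward pass takes $O(k^2)$ scalar operations. A
version with bounded memory would be useful.
\item Both methods use the reported value $L(y)$. The lower bounds remain valid when
it is not reported, but we have not proved matching upper bounds in that case.
\end{itemize}

\end{document}
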